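# What Neural Networks Deduce with Gradient-based Training: Soundness, Completeness and Width Laws for Untrained Monomial Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wang describe training on a reasoning task as the assignment of Boolean values to monomial potentials of the parameter measure. We ask what training does to the potentials that do not occur in the loss. With large initialization or early stopping, it performs logical deduction. At infinite width, an untrained potential becomes nonzero exactly when the trained parity constraints imply its value, and its sign is then the implied value. At finite width, this conclusion becomes visible at a critical width that is exponential in the length of its shortest derivation. For parities of order $k$ on $d$ variables and $d^\alpha$ examples, width $\exp(d^{(k-2\alpha)/(k-2)+o(1)})$ suffices under every input distribution, and the exponent is sharp under the uniform one. For addition in an Abelian group of odd order $n$, an unregularized bilinear network of polynomial width generalizes from $n^\alpha$ table entries for all but countably many $\alpha\in(3/2,5/3)$. Its accuracy tends to zero both below and above this window.

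## 1 Introduction

A reasoning system should accept the consequences of what it has been told. Building on Tian [2], Wang and Wang [1] write the loss of a two-layer network through *monomial potentials* (MPs), the averages of monomials over the neurons. They read a solution as a Boolean assignment to the MPs in the loss.

The measure also has MPs that the loss never mentions, and these are logically related to the trained ones. For signs $x_v\in\{\pm1\}$,
$$x_1x_4x_5=x_2x_5x_6=x_3x_4x_6=1\quad\Longrightarrow\quad x_1x_2x_3=1 .$$
No such implication holds for averages: a measure can give the first three monomials mean one and the fourth any mean at all. **Does the measure selected by gradient flow draw the conclusion?**

We show that it does, and we determine the cost.

- **Deduction is sound and complete.** At infinite width, the nonzero untrained MPs are exactly the logical consequences of the data, with the correct signs (Theorem 3.1). For arbitrary labels, the shortest derivations vote (Theorem 3.2).
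- **Width pays for derivation length.** We find the critical width of each query (Theorem 4.1). This gives a data–width law with matching upper and lower exponents (Theorem 4.2).
- **Group addition is learned in a window.** Parity reasoning is unsound for groups of odd order. The vote is nevertheless correct between $n^{3/2}$ and $n^{5/3}$ examples, and becomes wrong with more data (Theorem 5.1).

The logic involved is that of rank-one tensor completion, which is usually solved by elimination over $\mathbb F_2$ or by semidefinite programming [3, 4]. The closest analysis of the dynamics is the formal expansion of the training loss of tensor models by Yarotsky, Golikov and Gusev [5]; see also the neural tangent hierarchy [6]. We need a convergent expansion for held-out outputs, with control of its sign at unbounded order and infinite time. The idea that averaging over many copies of a gradient dynamics cancels noise appears for tensor PCA in [7]. We know of no earlier proof that unmodified gradient flow attains the subexponential tradeoff of the sum-of-squares and Kikuchi hierarchies [8, 9].

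Our regime is idealized. Neurons move little, as in lazy training [10], and the deduced outputs are small. The results concern signs and classification accuracy rather than squared test error.

## 2 A Framework for Deduction with Monomial Potentials

### 2.1 Axioms, Queries and Derivations

**Task Definition.** Fix $k\ge3$. For a $k$-element set $I\subset[d]$, put
$$r_I(z)=\prod_{v\in I}z_v,\qquad \rho_I[\mu]=\int r_I\,d\mu .$$
A task consists of distinct *trained* $k$-sets $I_1,\dots,I_m$ and labels $y\in\{-1,0,1\}^m$. We write $r_i=r_{I_i}$. The labels $0$ and $1$ give the 0/1-sets of [1]. A trained set with nonzero label is an *axiom*, and an untrained $k$-set is a *query*. Sets are added as vectors in $\mathbb F_2^d$.

**Definition 2.1.** A *derivation* of a query $I$ is a set $S$ of axioms with $\sum_{i\in S}I_i=I$. Its conclusion is $y^S=\prod_{i\in S}y_i$. The least size of a derivation is $\ell(I)$, and $\ell(I)=\infty$ if there is none.

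A task is a *consistent parity task* if some $x\in\{\pm1\}^d$ has $r_i(x)=y_i$ for all $i$. By linear algebra, all such $x$ agree on $r_I(x)$ if and only if $\ell(I)<\infty$. We denote the common value by $y_I$.

### 2.2 Training at Infinite and Finite Width

**Initialization and Loss.** Under $\mu_0$ the coordinates are i.i.d., symmetric, of variance one and bounded by $B$. Gaussian weights are treated in Appendix A.1. The loss is
$$H[\mu]=\frac1{2k}\sum_{i=1}^m\big(\rho_{I_i}[\mu]-\varepsilon y_i\big)^2 .$$
By homogeneity, this is equivalent to fitting the labels $y_i$ from initialization scale $\varepsilon^{-1/k}$.

**Dynamics.** The Wasserstein gradient flow $\mu_t$ transports $\mu_0$ along
$$\dot z=\frac1k\sum_i u_i(t)\nabla r_i(z),\qquad u_i(t)=\varepsilon y_i-\rho_{I_i}[\mu_t].\tag{1}$$
Started from the empirical measure $\mu_0^q$ of $q$ independent samples, (1) is ordinary gradient flow for a network of width $q$, up to a rescaling of time. We denote that solution by $\mu_t^q$.

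We stop at a time $T\in(0,\infty]$. Let $\Delta\ge1$ bound the number of trained sets containing any one variable, and put
$$\theta=\varepsilon(1-e^{-T}),\qquad \Lambda=\Delta(2B)^{2k}.$$

**Assumption 2.2.** $\Lambda^2\theta\le c_0$, where $c_0>0$ is a small constant depending only on $k$.

This assumption is in force throughout. It allows any initialization scale with early stopping. It also allows large initialization with $T=\infty$, in which case the flow converges to zero loss (Lemma A.2).

## 3 Logical Structure of the Trained Measure

### 3.1 Soundness and Completeness

The gradients of distinct monomials are orthogonal under $\mu_0$, so the infinite-width kernel approximation outputs zero on every query. The actual flow behaves differently. All proofs are in Appendix A.

**Theorem 3.1 (Gradient Flow Deduces).** *Consider a consistent parity task and a query $I$, and let $\ell=\ell(I)$.*

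1. *If $\ell=\infty$, then $\rho_I[\mu_T]=0$.*
2. *If $\ell<\infty$ and $\Lambda^2\theta\log(2\ell)\le c_0$, then*
$$\frac14\Big(\frac{\theta}{2k\ell}\Big)^{\ell}\ \le\ y_I\,\rho_I[\mu_T]\ \le\ 2(4\Lambda\theta)^{\ell}.$$

Since a finite $\ell$ is at most $m$, a single training run answers all queries once $\Lambda^2\theta\log(2m)\le c_0$. For bounded $\Delta$ and $B$, training to convergence needs an initialization scale of only $O((\log m)^{1/k})$.

The sign comes from a dynamical analogue of Griffiths' first inequality for ferromagnets [11]. After a change of signs, every term of our expansion is nonnegative as long as all residuals are. The difficulty is that residuals may overshoot, while the signal may be as small as $\ell^{-\ell}$. An additive error bound would require $\theta$ to be exponentially small in $\ell$, so we control each term in relative error instead.

Deduction requires coupling between MPs, since the decoupled law in [1, Theorem 4.2] would freeze every MP absent from the loss. That theorem does not apply here. Its odd-degree hypothesis makes the velocity field even, and its equivariance hypothesis makes the field odd, so together they force the field to vanish.

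### 3.2 Shortest Derivations Vote

We now allow contradictory axioms and a nonempty 0-set.

**Theorem 3.2 (Voting Formula).** *Consider any task and a query $I$, and let $\ell=\ell(I)$. If $\ell=\infty$, then $\rho_I[\mu_T]=0$. Otherwise $|\rho_I[\mu_T]|\le2(24\Lambda^2\theta)^\ell$, and*
$$\Big|\rho_I[\mu_T]-\theta^\ell\sum_S\omega_S\,y^S\Big|\le2(24\Lambda^2\theta)^{\ell+1},$$
*where $S$ runs over the shortest derivations. The weights satisfy*
$$|\omega_S|\le\big(24\cdot4^\ell(2B)^{4k}\big)^\ell .$$
*Moreover, $\omega_S\ge k^{-\ell}/\ell!$ unless some subset of $S$ sums to a trained set with label $0$.*

The bounds on the weights do not depend on the size of the task. Predictions can therefore be determined by counting derivations.

## 4 Width as the Price of Derivation Length

### 4.1 The Critical Width of a Query

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1 (Finite Width).** *Consider any sequence of tasks and queries with $\Lambda^3\theta\log(2m)\to0$ and $q\gtrsim\theta^{-3}$. In probability, $\max_i|\rho_{I_i}[\mu_T^q]/\theta-y_i|\to0$ and*
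$$\sqrt q\,\big(\rho_I[\mu_T^q]-\rho_I[\mu_T]-\rho_I[\mu_0^q]\big)\to0 .$$
*For either sign $s$,*
$$\mathbb P\big(s\rho_I[\mu^q_T]>0\big)=\Phi\big(s\sqrt q\,\rho_I[\mu_T]\big)+o(1).$$

For a consequence of a consistent parity task, define $q^*=\rho_I[\mu_T]^{-2}$. In the range of the theorem, the network guesses when $q\ll q^*$ and answers correctly when $q\gg q^*$. Theorem 3.1 gives
$$\tfrac14(4\Lambda\theta)^{-2\ell}\le q^*\le16\,(2k\ell/\theta)^{2\ell}.\tag{2}$$

### 4.2 A Data–Width Scaling Law

Wang and Wang [1, Appendix B] ask for scaling laws in the number of parameters. We obtain one for parity tasks.

Fix $x\in\{\pm1\}^d$ and a distribution $\mathcal D$ on $k$-sets. Draw $\lceil d^\alpha\rceil$ independent sets from $\mathcal D$, merge repetitions, and label each set $I_i$ by $r_i(x)$. *Accuracy* is the probability that $\rho_I[\mu_T^q]$ has sign $r_I(x)$ for a fresh $I\sim\mathcal D$.

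**Theorem 4.2 (Data–Width Law).** *Fix $1<\alpha<k/2$ and $\tau\ge9k$. Let $B\le d$, $\theta\asymp d^{-\tau}$ and*
$$\beta=\frac{k-2\alpha}{k-2}.$$
*As $d\to\infty$, the following hold.*

1. *For every $\mathcal D$, accuracy tends to $1$ if $q\ge\exp(d^\beta\log^3d)$.*
2. *For uniform $\mathcal D$, accuracy tends to $1/2$ if $d^{3\tau}\le q\le\exp(d^\beta)$.*

For example, cubic potentials with $d^{1.4}$ uniform examples have threshold width $\exp(d^{0.2+o(1)})$. The same $\beta$ governs the running time of sum-of-squares refutation of random $k$-XOR [8], so the logarithm of the width plays the role of the degree in that hierarchy. Part 2 is a statement about these dynamics only, since Gaussian elimination solves the noiseless problem.

## 5 Abelian Group Reasoning from a Partial Table

We return to the motivating task of [1], with most of the table withheld. Let $(A,+)$ be an Abelian group of odd order $n$. We use the bilinear network given by the cross term of their quadratic activation:
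$$o(a,b)_c=\frac1q\sum_{j=1}^q z^{\rm row}_{j,a}\,z^{\rm col}_{j,b}\,z^{\rm sym}_{j,c}.$$
Thus $d=3n$ and $k=3$. Each output is the MP of a *triple* $(a,b,c)$, made of one row, one column and one symbol variable.

Each cell $(a,b)$ is observed independently with probability $n^{\alpha-2}$. For an observed cell, all $n$ triples are trained, with labels $\mathbb 1(c=a+b)$. *Accuracy* is the probability that, at a given unobserved cell, $a+b$ is the unique maximizer of $o(a,b)_c$.

**Theorem 5.1 (A Window of Generalization).** *Fix $\alpha\in(0,2)$, then a sufficiently large $\tau$, and then a sufficiently large $W$. Let $B=n^{o(1)}$, $\theta\asymp n^{-\tau}$ and $q=\lceil n^W\rceil$. As $n\to\infty$, accuracy tends to*

1. *$0$, if $\alpha\le3/2$;*
2. *$1$, if $3/2<\alpha<5/3$ and $1/(2\alpha-3)$ is not an odd integer;*
3. *$0$, if $5/3<\alpha<2$.*

Below $n^{3/2}$ examples there are no derivations of bounded length. Inside the window, the correct answer has polynomially more shortest derivations than any competitor. Above $n^{5/3}$, three cells $(a+g,b)$, $(a,b+g)$, $(a+g,b+g)$ are observed together for some $g\ne0$. They derive the answer $a+b+2g$, which would be right in characteristic two. This false derivation is shorter than every correct one, and the network follows it.

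Mohamadi et al. [12] show that permutation-equivariant kernel methods need a constant fraction of the table to achieve small squared error. They also show that quadratic networks with large $\ell_\infty$-normalized margin generalize from $\widetilde O(n^{5/3})$ examples. The dynamical analyses in [13, 14] use the full table. For the bilinear network, Theorem 5.1 follows the unregularized trajectory from random initialization, and it shows that additional correct data can destroy generalization.

## 6 Conclusion and More Discussions

In the regime studied here, untrained monomial potentials record the deductive closure of the trained ones. The sign of a potential gives the conclusion, and its size reflects the length of the shortest derivation. Width determines which conclusions rise above the initialization noise.

We do not know whether the factor $\log(2\ell)$ in Theorem 3.1 is needed. Theorem 5.1 leaves out the exceptional exponents and the square terms of the quadratic activation, and its polynomial exponents are large. Training to convergence from small initialization is outside the reach of our expansion.

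## References

[1] P. Wang, Z. Wang. Why neural network can discover symbolic structures with gradient-based training. arXiv:2506.21797.

[2] Y. Tian. Composing global optimizers to reasoning tasks via algebraic objects in neural nets. arXiv:2410.01779.

[3] A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

[4] D. Cifuentes, Z. Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062.

[5] D. Yarotsky, E. Golikov, Y. Gusev. Gradient flow through diagram expansions. arXiv:2602.04548.

[6] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.

[7] G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. J. Phys. A, 2020.

[8] P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC, 2017.

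[9] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.

[10] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[11] R. Griffiths. Correlations in Ising ferromagnets I. J. Math. Phys., 1967.

[12] M. A. Mohamadi, Z. Li, L. Wu, D. Sutherland. Why do you grok? arXiv:2407.12332.

[13] J. He, L. Wang, S. Chen, Z. Yang. On the mechanism and dynamics of modular addition. arXiv:2602.16849.

[14] J. He, L. Wang, F. Zhang, S. Chen, Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.

[15] M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. Bull. Soc. Math. France, 1981.

[16] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771.

[17] A. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. The hypergraph Moore bound. arXiv:2607.14068.

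[18] A. Schmidhuber, M. Hastings. A spectral proof of the hypergraph Moore bound. arXiv:2607.26028.

[19] J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. arXiv:2207.10850.

## A Proofs

### A.1 Conventions and Gaussian Weights

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for its operator norm. Constants $C$ may change from line to line. They depend only on $k$ and, in the applications, on the fixed exponents. "With high probability" means with probability tending to one.

With high probability, all $qd$ standard Gaussian weights are at most $2\sqrt{\log(qd)}$ in modulus. Conditionally on this event they are i.i.d., symmetric and bounded. Restoring unit variance changes $\varepsilon$, time and $\theta$ by factors $1+o(1)$. Hence Theorem 5.1 holds for Gaussian initialization, and so does Theorem 4.2 when $\log q\le d^{3/2}$.

### A.2 Auxiliary Results

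Let $D_i=\frac1k\nabla r_i\cdot\nabla$. For a word $w=w_1\cdots w_j$ over $[m]$, define
$$D_w=D_{w_1}\cdots D_{w_j},\qquad E_w(I)=\int D_wr_I\,d\mu_0,$$
$$J_w(t)=\int_{0<t_1<\dots<t_j<t}u_{w_1}(t_1)\cdots u_{w_j}(t_j)\,dt_1\cdots dt_j .$$
The empty word has $J_\emptyset=1$.

**Lemma A.1.** *For every $k$-set $I$, the following hold.*

(a) *For $j\ge1$, $\sum_{|w|=j}\sup|D_wr_I|\le\Lambda^jj!$, where the supremum is over $z\in\mathbb C^d$ with $|z|\le2B$.*

(b) *$E_w(I)\ge0$, and $E_w(I)=0$ unless $I_{w_1}+\dots+I_{w_j}=I$. Also $E_i(I_i)=1$.*

(c) *If $I$ is a query, every shortest derivation has an ordering $w$ with $E_w(I)\ge k^{-\ell(I)}$.*

*Proof.* On monomials,
$$D_iz^\gamma=\frac1k\sum_{v\in I_i}\gamma_v\,z^{\gamma+\mathbb 1_{I_i}-2e_v}.$$
After $h$ steps from $r_I$, the degree is at most $k(h+1)$. The next step, summed over $i$, therefore multiplies the sum of coefficients by at most $\Delta(h+1)$. The final degree is at most $2kj$, which proves (a).

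All coefficients are nonnegative, and $D_i$ adds $I_i$ to the exponent modulo two. A monomial has $\mu_0$-mean zero unless all its exponents are even. In that case its mean is at least one, by Jensen's inequality. Also $E_i(I_i)=\frac1k\sum_{v\in I_i}1=1$. This proves (b).

For (c), build $w$ from the right. We maintain a monomial whose exponent modulo two is the sum of the unused members of the derivation. While unused members remain, this sum is nonzero by minimality. Some variable with odd exponent then lies in an unused $I_i$, and $D_i$ produces the next monomial with coefficient at least $1/k$. The last monomial has even exponents. ∎

Fix a query $I$. For a probability measure $\nu$ on $[-B,B]^d$, put
$$\zeta(\nu)=\max_{I'\in\{I,I_1,\dots,I_m\}}\ \sum_{j\ge0}\frac1{(2\Lambda)^jj!}\sum_{|w|=j}\Big|\int D_wr_{I'}\,d\nu-E_w(I')\Big| .$$
In particular, $\zeta(\mu_0)=0$. Equation (1) is polynomial, so it also makes sense for complex labels and positions.

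**Lemma A.2.** *Suppose $\Lambda^2\theta\le1/24$ and $\zeta(\nu)\le\theta$, and let $y\in\mathbb C^m$ with $|y|\le1$. The solution $\nu_t$ of (1) from $\nu$ exists up to time $T$, and converges if $T=\infty$. With $G_{ih}=\int D_hr_i\,d\nu_t$ and $\delta=12\Lambda^2\theta$,*
$$\dot u=-Gu,\qquad\|G-\mathrm{Id}\|\le\delta,\qquad|u(t)|\le2\varepsilon e^{-t/2},\qquad\int_0^T|u|\le4\theta .$$
*For every $k$-set $I'$ and $f=r_{I'}$ or $f=D_hr_{I'}$,*
$$\int f\,d\nu_t=\sum_wJ_w(t)\int D_wf\,d\nu.\tag{3}$$
*For $f=r_{I'}$, the terms with $|w|=j\ge1$ have total modulus at most $(4\Lambda\theta)^j$.*

*Proof.* The flow map solves a polynomial ODE in the Banach space $C([-B,B]^d;\mathbb C^d)$. It is therefore unique and continues as long as it stays bounded.

Put $U(t)=\int_0^t|u|$, and work on an interval where $U\le5\theta$. While $|z|\le2B$ we have $|\dot z|\le\Lambda|u|$. Each particle thus moves by at most $5\Lambda\theta<B$ and stays in that region. For every polynomial $f$,
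$$\frac d{dt}\int f\,d\nu_t=\sum_iu_i\int D_if\,d\nu_t.\tag{4}$$
This gives $\dot u=-Gu$. By Lemma A.1, $\|\dot G\|\le2\Lambda^2|u|$ and $\|G(0)-\mathrm{Id}\|\le2\Lambda\zeta$. Hence $\|G-\mathrm{Id}\|\le\delta\le1/2$.

Since $|u(0)|\le\varepsilon+\zeta\le2\varepsilon$, Grönwall's inequality applied to $e^tu$ gives $|u(t)|\le2\varepsilon e^{-t/2}$. Thus $U(t)\le4\varepsilon(1-e^{-t/2})\le4\theta$, and the interval extends to $T$. The particle speeds are integrable, which gives convergence.

Iterating (4) gives the Chen–Fliess series (3) [15]. Lemma A.1(a) and the bound $|J_w|\le U^{|w|}/|w|!$ control its terms and show that the remainders tend to zero. ∎

We also use a symmetry of the kind studied in [16]. For $x\in\{\pm1\}^d$, the isometry $z\mapsto x\odot z$ is multiplication by $\delta_x$ in the semiring of [1], and it preserves $\mu_0$. Write $\rho_I(t;y)$ for the infinite-width potential with labels $y$. Uniqueness of the flow gives, for every $k$-set $I$,
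$$\rho_I\big(t;(r_i(x)y_i)_i\big)=r_I(x)\,\rho_I(t;y).\tag{5}$$

### A.3 Proofs for the Logical Structure

**Proof of Theorem 3.1.** By (5), we may assume that every $y_i=1$. If $E_w(I)\ne0$, the letters occurring an odd number of times in $w$ form a derivation. Part 1 and the upper bound now follow from (3).

For the lower bound, put $N=4\ell^2$ and $T_0=6\log(10N)$. For small $c_0$ we have $\delta T_0\le1/4$.

*Step 1: residuals are positive until $T_0$.* The vector $v=e^tu/\varepsilon$ starts at the all-ones vector and satisfies $|\dot v|\le\delta e^{\delta t}$. For $t\le T\wedge T_0$, it follows that $v_i\ge2-e^{1/4}>0.7$ and $|\dot v_i/v_i|\le2\delta\le1/2$. Hence
$$u_i>0,\qquad \tfrac12\le-\dot u_i/u_i\le\tfrac32 .\tag{6}$$
In particular, $u_i\ge\varepsilon e^{-3t/2}$, so every word satisfies
$$J_w(T\wedge T_0)\ge(\theta/2)^{|w|}/|w|!\,.\tag{7}$$
If $T\le T_0$, all terms of (3) are nonnegative, and Lemma A.1(c) finishes the proof. Assume from now on that $T>T_0$.

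*Step 2: appending a letter has a controlled cost.* Substitute $s=1-e^{-t/2}$. Then $u_i\,dt=h_i(s)\,ds$ with $h_i=2e^{t/2}u_i$. By (6), $h_i$ is positive and nonincreasing up to time $T_0$. For $|w|=j$,
$$\frac{J_w(t)}{s^j}=\int_{0<s_1<\dots<s_j<1}\prod_lh_{w_l}(ss_l)\,ds_1\cdots ds_j ,$$
and this is nonincreasing in $s$.

Let $t_1=2\log(2N)$. For $j\le N$ and $t\in[t_1,T_0]$, we obtain
$$J_w(t)\ge\Big(1-\frac1{2N}\Big)^NJ_w(T_0)\ge\tfrac12J_w(T_0).$$
Integrating $\dot J_{wi}=u_iJ_w$ over $[t_1,t_1+1]$ gives
$$J_{wi}(T_0)\ge\frac{\varepsilon}{72N^3}\,J_w(T_0).\tag{8}$$

*Step 3: late times have a small relative effect.* We claim that
$$|J_w(t)-J_w(T_0)|\le\tfrac12J_w(T_0)\qquad(|w|\le N,\ T_0\le t\le T).$$
This holds for the empty word. If it holds for $w$, then Lemma A.2 and (8) give
$$|J_{wi}(t)-J_{wi}(T_0)|\le\tfrac32J_w(T_0)\cdot4\varepsilon e^{-T_0/2}\le432N^3e^{-T_0/2}J_{wi}(T_0).$$
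Since $e^{T_0/2}=1000N^3$, the induction closes.

*Step 4: summation.* All words of length at most $N$ contribute nonnegatively to (3). By (7), Step 3 and Lemma A.1(c), one of them contributes at least $\frac12(\theta/(2k\ell))^\ell$.

For small $c_0$ we have $4\Lambda\theta\le\sqrt\theta$ and $\theta\le1/(8k)$. The longer words therefore have total modulus at most
$$2\theta^{(N+1)/2}\le\theta^{2\ell^2}\le\Big(\frac\theta{8k\ell}\Big)^\ell\le\frac14\Big(\frac\theta{2k\ell}\Big)^\ell .$$
Subtracting proves the lower bound. ∎

**Proof of Theorem 3.2.** Let $R=1/(24\Lambda^2\theta)\ge2$, and apply Lemma A.2 with $R\varepsilon$ in place of $\varepsilon$. The function $F(y)=\rho_I(T;y)$ is then defined on the complex polydisc $|y|<R$, where $|F|\le1$ by (3). It is holomorphic by analytic dependence of ODEs on parameters, together with uniform convergence when $T=\infty$.

Write $F=\sum_\gamma F_\gamma y^\gamma$. By (5), $F_\gamma=0$ unless $\sum_i\gamma_iI_i=I$ modulo two. For the given labels, only $\gamma$ supported on axioms contribute.

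Consequently, the coefficient of $\xi^j$ in $F(\xi y)$ vanishes for $j<\ell$. For $j=\ell$ it equals $\sum_SF_Sy^S$, summed over shortest derivations. Cauchy's estimate bounds the $j$-th coefficient by $R^{-j}$. This proves the assertions about $\rho_I[\mu_T]$, with $\omega_S=F_S/\theta^\ell$.

To compute $F_S$, take small labels supported on $S$. If a trained set $I_h$ lies outside the span of $S$, some $x$ has $r_i(x)=1$ on $S$ and $r_h(x)=-1$. By (5), the residual $u_h$ vanishes identically, so deleting $I_h$ does not change the flow. At most $2^\ell$ trained sets remain. Cauchy's estimate in $\ell$ variables, applied to this reduced task with $\Delta=2^\ell$, gives the bound on $|\omega_S|$.

No axiom outside $S$ lies in the span of $S$, since it could replace at least two members of $S$ and shorten the derivation. Under the last hypothesis, the reduced task is therefore $S$ itself.

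As $y\to0$, Lemma A.2 gives $\|G-\mathrm{Id}\|=O(|y|)$, and hence $u_i=\varepsilon y_ie^{-t}+O(|y|^2e^{-t/2})$. Substituting in (3) yields
$$\omega_S=\frac1{\ell!}\sum_{w\text{ an ordering of }S}E_w(I)\ge\frac{k^{-\ell}}{\ell!}.\qquad∎$$

### A.4 Proofs for the Width Laws

Write $\zeta=\zeta(\mu_0^q)$. Hats denote finite-width quantities.

**Lemma A.3.** *We have $\mathbb E\zeta\le C\sqrt{\Lambda\log(2m)/q}$ and $|\rho_I[\mu_0^q]|\le\zeta$. On the event $\zeta\le\theta$,*
$$\big|\rho_I[\mu_T^q]-\rho_I[\mu_T]-\rho_I[\mu_0^q]\big|\le C\Lambda^2\theta\zeta .$$

*Proof.* By Lemma A.1(a), each of the $m+1$ sums defining $\zeta$ has mean at most $2/\sqrt q$. Replacing one neuron changes it by at most $4B^k/q$. McDiarmid's inequality and a union bound give the bound on $\mathbb E\zeta$. The empty word gives $|\rho_I[\mu_0^q]|\le\zeta$.

Let $V=\int_0^T|\hat u-u|$. Both residuals are dominated by $2\varepsilon e^{-t/2}$, whose integral over $[0,T]$ is at most $4\theta$. Telescoping the product in $J_w$ gives
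$$|\hat J_w-J_w|\le V\,\frac{(4\theta)^{j-1}}{(j-1)!}\qquad(|w|=j\ge1).$$
Subtracting the two expansions (3) of $G$, we find
$$\|\hat G-G\|\le\zeta\sum_{j\ge0}(j+1)(2\Lambda)^{j+1}(4\theta)^j+V\sum_{j\ge1}j(j+1)\Lambda^{j+1}(4\theta)^{j-1}\le C(\Lambda\zeta+\Lambda^2V).$$

The difference $e=\hat u-u$ satisfies $\dot e=-Ge-(\hat G-G)\hat u$ and $|e(0)|\le\zeta$. The homogeneous equation contracts at rate at least $1/2$, so
$$V\le2\zeta+C\theta(\Lambda\zeta+\Lambda^2V).$$
For small $c_0$, this gives $V\le3\zeta$.

Finally, subtract the two expansions of $\rho_I$. The empty word contributes $\rho_I[\mu_0^q]$. Since $I$ is untrained, $E_i(I)=0$ for all $i$. The remaining terms are therefore bounded by
$$\zeta\sum_{j\ge1}(8\Lambda\theta)^j+V\sum_{j\ge2}j\Lambda^j(4\theta)^{j-1}\le C\Lambda^2\theta\zeta.\qquad∎$$

**Proof of Theorem 4.1.** The hypotheses and Lemma A.3 give $\zeta/\theta\to0$ and $\sqrt q\,\Lambda^2\theta\zeta\to0$ in probability. This proves the displayed limit.

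For trained sets, Duhamel's formula and Lemma A.2 give
$$|\rho_{I_i}[\mu_T^q]-\theta y_i|=|\hat u_i(T)-\varepsilon y_ie^{-T}|\le\zeta+4\delta\theta ,$$
which is $o(\theta)$ in probability.

Lastly, $\sqrt q\,\rho_I[\mu_0^q]$ is a normalized sum of centered i.i.d. variables of variance one, bounded by $B^k=o(\sqrt q)$. The central limit theorem and the uniform continuity of $\Phi$ give the probability formula. ∎

**Proof of Theorem 4.2.** Take $\Delta=d^{k-1}$, so that $\Lambda\le4^kd^{3k-1}$. Theorems 3.1 and 4.1 apply uniformly over the data. Put $M=\lceil d^\alpha\rceil$.

*Part 1.* An *even cover* is a nonempty family of distinct sets with sum zero. We use the hypergraph Moore bound [17, 18], in the form stated in [18]. For $1\le r\le d$, every family of more than $Cd^{k/2}/r^{k/2-1}$ distinct $k$-subsets of $[d]$ contains an even cover of size at most $Cr\log(ed/r)$.

Choose $r=\lceil d^\beta\log^{1/2}d\rceil$. The size threshold is then $o(M)$, and the cover has size at most $L=Cd^\beta\log^{3/2}d$. (The earlier bound [19] also suffices, with $\log^7d$ in place of $\log^3d$ in the theorem.)

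Pool the test sample with the training samples. Call a sample *isolated* if it equals no other sample and lies in no even cover of size at most $L$ within the pool. The isolated samples are distinct and contain no such cover, so there are $o(M)$ of them. By exchangeability, the test sample is isolated with probability $o(1)$.

Otherwise the test set is trained or has $\ell(I)\le L$. In the second case, (2) gives $\log q^*=O(d^\beta\log^{5/2}d)$. In both cases, Theorem 4.1 gives the correct sign with high probability.

*Part 2.* List each sample as a random ordered $k$-tuple. If the test set and $j$ given samples sum to zero, their $k(j+1)$ entries can be paired into equal values. There are at most $(2kj)^{k(j+1)/2}$ pairings. Revealing the entries one at a time shows that each pairing holds with probability at most $(2/d)^{k(j+1)/2}$.

The probability that $I$ is trained or has $\ell(I)\le L$ is thus at most
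$$\sum_{j=1}^L\Big(\frac{eM}j\Big)^j\Big(\frac{4kj}d\Big)^{k(j+1)/2}\le\Big(\frac{4kL}d\Big)^{k/2}\sum_{j\ge1}\Big(\frac{CML^{k/2-1}}{d^{k/2}}\Big)^j .$$
This tends to zero for $L=\lfloor c_1d^\beta\rfloor$ with $c_1>0$ small. Outside that event, Theorem 3.1 gives $|\rho_I[\mu_T]|\le2d^{-L}=o(q^{-1/2})$. Theorem 4.1 then gives accuracy $1/2+o(1)$. ∎

### A.5 Proofs for Abelian Group Reasoning

Call a triple *true* if $c=a+b$ and *false* otherwise. We identify each cell with its true triple. A set of cells is *independent* if no nonempty subset sums to zero in $\mathbb F_2^{3n}$. Shortest derivations are independent. Counting row variables shows that a set of cells whose sum is a triple has odd size.

**Lemma A.4.** *Fix $j\ge1$. The following hold, with constants depending only on $j$.*

(a) *At most $O(n^{(j-1)/2})$ independent $j$-sets of cells have a given sum.*

(b) *At most $O(n^{(j-3)/2})$ independent $j$-sets sum to a given triple and have a subset that sums to a false triple.*

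(c) *For odd $j\ge5$ and large $n$, at least $\Omega(n^{(j-1)/2})$ independent $j$-sets sum to a given true triple and avoid its cell.*

*Proof.* Given an independent set, pair up the occurrences of each variable. If the variable belongs to the sum, leave one occurrence unpaired, as a *leg*. This gives a loopless multigraph on the cells. Each vertex has one edge or leg of each type: row, column and symbol.

Give a row $a$, a column $b$ and a symbol $c$ the values $a$, $b$ and $-c$. The three values at each vertex then sum to zero in $A$. There are $O(1)$ possible graphs together with assignments of the prescribed variables to the legs. It therefore suffices to count edge values for one of them.

Consider a component with $h$ vertices, $f$ legs and $(3h-f)/2$ edges. Independence gives $f>0$. The number of legs of each type has the parity of $h$. Thus $f\ge2$; if $f=2$ the legs have the same type, and if $f=3$ there is one of each type.

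Now consider the homomorphism from edge values to vertex sums. Adding $g,-g,g,\dots$ along a walk changes only the sums at its ends. There are two cases.

- If the component is not bipartite, an odd closed walk adds $2g$ at any chosen vertex. Since $2A=A$, the map is onto, and there are $n^{(h-f)/2}$ solutions.
- If it is bipartite, the image consists of the vectors whose sums over the two sides agree. There are at most $n^{(h-f)/2+1}$ solutions, and there are none unless the leg values on the two sides have equal sums.

Suppose a bipartite component has $f=2$. A type without legs gives a perfect matching, so the sides have equal size and the legs lie on opposite sides. The legs then have equal values, which is impossible because each variable has at most one leg. Hence every component has at most $n^{(h-1)/2}$ solutions. This proves (a).

In a bipartite component with $f=3$, each type matches all vertices but one. All three legs therefore lie on the larger side. Their values sum to zero, so they form a true triple.

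For (b), first pair occurrences within the subset whose sum is false, and then complete the pairing. A graph with three legs is connected, since each component has at least two. The graph on the subset is thus connected and, by the preceding paragraph, not bipartite. The full graph contains it, is connected and has three legs. It therefore has $n^{(j-3)/2}$ solutions.

For (c), let $(a,b)$ be the cell and $h=(j+1)/2\ge3$. Take $x_1=0$ and $x_2,\dots,x_h\in A$, with cyclic indices. Require the $x_i$ to be distinct and the sums $x_i+x_{i+1}$ to be distinct. Each forbidden equality has a coefficient $\pm1$ on a free variable, so there are $n^{h-1}-O(n^{h-2})$ choices.

With $b'=b-x_2$, define the cells
$$P_i=(a+x_i,\ b'+x_{i+1}),\qquad Q_i=(a+x_{i+1},\ b'+x_i).$$
These $2h$ cells are distinct, and each variable that occurs does so exactly twice. The cell $Q_i$ shares its symbol with $P_i$ and its row with $P_{i+1}$. Hence the only nonempty subset with sum zero is the whole family. Removing $P_1=(a,b)$ leaves a set of the required kind. Its rows determine $\{x_i\}$, so each such set arises at most $h!$ times. ∎

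**Proof of Theorem 5.1.** Take $\Delta=n^2$. Then $\Lambda=n^{2+o(1)}$, and the weights in Theorem 3.2 are at most $n^{o(1)}$ in modulus for each fixed length. By Lemma A.3, Markov's inequality and a union bound, with high probability all $n$ outputs at the test cell are within $n^3/\sqrt q$ of their infinite-width values. For large $W$, it thus suffices to prove Parts 2 and 3 at infinite width with an inverse-polynomial margin.

Put $p=n^{\alpha-2}$, $\sigma=\alpha-3/2$ and
$$\lambda_j=n^{(j-1)/2}p^j=n^{j\sigma-1/2}.$$
Let $X_c^j$ count the observed independent $j$-sets with sum $(a,b,c)$. Lemma A.4 gives
$$\mathbb EX^j_{a+b}=O(\lambda_j),\qquad\mathbb EX_c^j=O(\lambda_j/n)\quad(c\ne a+b).\tag{9}$$

*Part 1.* Here $\lambda_j\to0$ for every fixed $j$. By (9), with high probability no candidate has a derivation of length at most $W$. Take $\tau\ge7$ and $W\ge3\tau$. Theorem 3.2 then makes every infinite-width output $o(q^{-1/2})$.

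Fix $K$ candidates, including the true one. Their monomials are orthonormal under $\mu_0$. By Theorem 4.1 and the central limit theorem, their outputs multiplied by $\sqrt q$ converge to independent standard normal variables. Accuracy is therefore at most $1/K+o(1)$ for every $K$.

*Part 2.* Let $\ell$ be the least odd integer with $\ell\sigma>1/2$. Since $\sigma<1/6$, we have $\ell\ge5$. The condition on $\alpha$ gives $\lambda_j\to0$ for all odd $j<\ell$. With high probability, no candidate has a derivation shorter than $\ell$.

Write $X_c=X_c^\ell$ and $\lambda=\lambda_\ell$. Consider two independent $\ell$-sets $S,S'$ with the same sum and $|S'\setminus S|=j$, where $0<j<\ell$. Given $S$ and $S\cap S'$, the sum of $S'\setminus S$ is determined. Lemma A.4(a) leaves $O(n^{(j-1)/2})$ choices for it. Adding the pairs that are equal or disjoint, we obtain
$$\mathbb EX_c^2\le(\mathbb EX_c)^2+C(1+\lambda_{\ell-1})\,\mathbb EX_c\le(\mathbb EX_c)^2+C\lambda n^{-\eta}\,\mathbb EX_c,\tag{10}$$
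where $\eta=\min(\sigma,\ \ell\sigma-1/2)>0$. The following three statements therefore hold with high probability.

- We have $X_{a+b}=\Omega(\lambda)$, by Lemma A.4(c), (10) and Chebyshev's inequality.
- At most $\lambda n^{-1/2}$ of these derivations have a subset summing to a false triple, by Lemma A.4(b) and Markov's inequality. All the others have weight at least $3^{-\ell}/\ell!$, because only false triples carry the label $0$.
- Every false candidate has $X_c\le\lambda n^{-\eta/3}$, because (9) and (10) give $\sum_{c\ne a+b}\mathbb EX_c^2=O(\lambda^2n^{-\eta})$.

For $\tau>4(\ell+1)$, the remainder in Theorem 3.2 is $o(\theta^\ell)$. So is the output of any candidate with no derivation of length $\ell$. The true output is therefore $\Omega(\lambda\theta^\ell)$, while all false outputs are uniformly $o(\lambda\theta^\ell)$.

*Part 3.* For $g\ne0$, the cells $(a+g,b)$, $(a,b+g)$, $(a+g,b+g)$ sum to the false triple $(a,b,a+b+2g)$. These $n-1$ sets of cells are disjoint, and $np^3\to\infty$. With high probability, one of them is observed.

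Every derivation of this query of length three has weight at least $3^{-3}/3!$. Indeed, its singletons are true, its pairs do not sum to triples, and its total is untrained. For $\tau>16$, Theorem 3.2 shows that the false output is $\Omega(\theta^3)$.

A derivation of the true triple of length three would give four distinct cells with sum zero. They would form a rectangle $\{a,a'\}\times\{b,b'\}$ with $a+b=a'+b'$ and $a+b'=a'+b$. This forces $2(a-a')=0$, which is impossible in a group of odd order. By Theorem 3.2, the true output has modulus at most $2(24\Lambda^2\theta)^5=o(\theta^3)$, so it is not the maximizer. ∎
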